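\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\epsilon}
\newcommand{\halmos}{\hfill$\blacksquare$}

\begin{document}

\title{Estimating Mixing Coefficients Between Two Random Variables:\\
Minimax Rates and Exact Conditions for Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the alpha-, beta- and phi-mixing coefficients between two random variables from $l$ independent samples. For variables with $n$ and $m$ values, we determine the minimax error up to absolute constants, for all $n$, $m$ and $l$. It has the form $\min\{1,\sqrt{N/l}\}$, where (i) $N=n/\log(1+n/m)$ for alpha, if $n\ge m$; (ii) $N=nm/\log(nm)$ for beta; and (iii) $N=nm/\log(1+n/\log m)$ for phi, if the conditioning variable has no rare values. We then consider real-valued variables and the percentile binning estimator of Ahsen and Vidyasagar, with growing numbers $n$ and $m$ of bins. We remove all assumptions on the joint distribution, and show that the estimator is consistent if and only if $n+m$, $nm$ or $m(n+\log m)$, respectively, is $o(l)$. This strengthens their consistency theorem for alpha, and corrects and extends it for beta and phi.
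\end{abstract}

\section{Introduction}

Much of probability theory is built on independence, and much of it survives when independence holds only approximately. The $\alpha$-, $\beta$- and $\phi$-mixing coefficients \cite{Doukhan} are three classical ways of measuring how good the approximation is. In applications the joint distribution is unknown, so one needs to know how well these coefficients can be recovered from data.

Ahsen and Vidyasagar \cite{AV} proposed to sort $l$ samples of a real pair $(X,Y)$ into $k_l$ percentile bins on each axis, and to compute the coefficients of the resulting table. Their main statistical result \cite[Theorems 11 and 12]{AV} asserts almost sure convergence whenever $k_l\to\infty$ and $k_l/l\to0$. It assumes that the joint law has a density with respect to the product of its marginals, and, for $\alpha$ and $\phi$, that this density is bounded. It gives no rate, and leaves open how large a table any estimator can handle.

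The contributions of this paper are as follows. For variables with $n$ and $m$ values:
\begin{enumerate}
\item We find the minimax error for each coefficient, with no restriction relating $n$, $m$ and $l$ (Theorem \ref{thm:minimax}). For $n\ge m$ and $\e$ below an absolute constant, estimating $\alpha$ to accuracy $\e$ takes
\[
\Theta\left(\frac{n}{\e^2\log(1+n/m)}\right)
\]
samples. Thus the logarithmic saving familiar from other large-alphabet problems is governed here by the \emph{shape} of the table, and disappears for square tables.
\end{enumerate}
For real-valued variables:
\begin{enumerate}
\item We give necessary and sufficient conditions for the consistency of percentile binning under arbitrary joint laws, including singular and atomic ones (Theorems \ref{thm:nec} and \ref{thm:suff}). With $k_l\to\infty$ bins on each axis, the condition is $k_l/l\to0$ for $\alpha$, and $k_l^2/l\to0$ for $\beta$ and $\phi$. In particular, the claims of \cite{AV} about $\beta$ and $\phi$ do not hold under the growth condition stated there.
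\item For copula densities that are H\"older continuous of order $s\le1$, percentile binning estimates $\alpha$ at the rate $l^{-s/(2s+1)}$, and no estimator does better (Theorem \ref{thm:holder}).
\end{enumerate}

Work on this subject since \cite{AV} has mainly concerned a single path of a stationary process. Histogram estimators of $\beta$ are studied in \cite{MSS}. Khaleghi and Lugosi \cite{KL} give strongly consistent estimators for $\alpha$- and $\beta$-mixing coefficients and their sums, and Yao \cite{Yao} does so for $\phi$. The last two papers need no densities, so the mere existence of a density-free consistent estimator is not new. They use very slowly refined partitions, and do not identify thresholds or minimax rates. Our consistency proof shares their division into a uniform upper estimate and a lower estimate from fixed sets. For $L_1$ statistics, the requirement of $o(l)$ cells is familiar from \cite{LN,GG}.

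The results closest to Theorem \ref{thm:minimax} are those of Valiant and Valiant \cite{VV} and of Jiao, Han and Weissman \cite{JHW} on the $L_1$ distance between two distributions on $d$ points. The latter obtain the rate $\sqrt{d/(l\log l)}$ when $l\gtrsim d/\log d$ and $\log l\lesssim\log d$. In that range this gives our upper bound for $\beta$, and essentially covers the case $m=2$. The main novelty lies in the rates for $\alpha$ and $\phi$, which are maxima of many such distances. Klopp and Verzelen \cite{KV} show that the raw data are optimal for estimating a square probability matrix in the cut norm. The coefficient $\alpha$ is the value of a cut norm, but a lower bound for estimating a matrix does not give one for estimating its norm.

Several of our techniques have earlier sources. Bias removal by approximation, and lower bounds by moment matching, go back to \cite{LNS,CL}. The second moment method for mixtures is Ingster's \cite{IS}, and hiding a moment-matched perturbation along a random direction is used in \cite{DKS}. Poisson and Gaussian mixtures are compared in \cite{TP}; we pass between them through the classical series for the noncentral chi-square law.

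\section{Definitions and Notation}

Let $\theta$ be the law of $(X,Y)$, with marginals $\mu$ and $\nu$. Write $\TV(P,Q)=\sup_B|P(B)-Q(B)|$.

\begin{definition}
With suprema taken over measurable sets,
\begin{gather*}
\alpha=\sup_{S,T}|\theta(S\times T)-\mu(S)\nu(T)|,\qquad
\beta=\TV(\theta,\mu\times\nu),\\
\phi=\phi(X|Y)=\sup_{S,T:\,\nu(T)>0}\left|\frac{\theta(S\times T)}{\nu(T)}-\mu(S)\right|.
\end{gather*}
\end{definition}

The symbol $\kappa$ stands for any of the three. They satisfy $2\alpha\le\beta\le\phi\le1$. If $X\in[n]=\{1,\dots,n\}$ and $Y\in[m]$, let $\Gamma$ be the matrix with entries $\gamma_{ij}=\theta_{ij}-\mu_i\nu_j$. Then \cite[Section III]{AV}
\begin{gather}
\alpha=\frac12\max_{T\subseteq[m]}\sum_i\Big|\sum_{j\in T}\gamma_{ij}\Big|
=\frac14\max_{z\in\{\pm1\}^m}\|\Gamma z\|_1,\label{eq:alpha}\\
\beta=\frac12\|\Gamma\|_1,\qquad
\phi=\max_{j:\,\nu_j>0}\frac1{2\nu_j}\sum_i|\gamma_{ij}|.\label{eq:betaphi}
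\end{gather}
Here $\|\cdot\|_1$ is the sum of the absolute values of the entries.

\begin{definition}
Let $(x_1,y_1),\dots,(x_l,y_l)$ be independent samples of a real pair $(X,Y)$, and let $2\le n,m\le l$. Rank the $x$-values, breaking ties by independent uniform labels. Cut the ranks into $n$ consecutive bins of prescribed sizes $\lfloor l/n\rfloor$ or $\lceil l/n\rceil$. Do the same for the $y$-values, with $m$ bins and separate labels. The {\bf percentile estimate} $\hat\kappa_l$ is the coefficient $\kappa$ of the resulting table of relative frequencies.
\end{definition}

Each row of this table has mass in $[1/(2n),2/n]$, and each column has mass in $[1/(2m),2/m]$.

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Euclidean length is written $|\cdot|$. We use the standard inequality $\TV\le\frac12\sqrt{\chi^2}$. If $\rho$ is the average of $k$ independent uniform signs, then
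\begin{equation}\label{eq:signs}
\E e^{t\rho}\le e^{t^2/(2k)}\quad(t\in\R),\qquad
\E e^{tk\rho^2}\le(1-2t)^{-1/2}\quad(0\le t<1/2).
\end{equation}
The second bound follows by integrating the first against a Gaussian density.

\section{Minimax Estimation for Finite-Valued Random Variables}

For $\alpha$ and $\beta$, call every law on $[n]\times[m]$ {\bf admissible}. For $\phi$, call a law admissible if $\nu_j\ge1/(2m)$ for all $j$. Some restriction of this kind is unavoidable, because a column of arbitrarily small mass can change $\phi$ by a constant. Define
\[
R_\kappa(n,m,l)=\inf_{\tilde\kappa}\ \sup_{\theta\text{ admissible}}\E_\theta|\tilde\kappa-\kappa(\theta)|,
\]
where $\tilde\kappa$ ranges over all estimators based on $l$ independent samples. We allow randomization; by Jensen's inequality this does not change $R_\kappa$.

\begin{theorem}\label{thm:minimax}
For all $n,m\ge2$ and $l\ge1$,
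\[
R_\kappa(n,m,l)\asymp\min\{1,\sqrt{N_\kappa/l}\},
\]
where, with $\vee$ and $\wedge$ denoting maximum and minimum,
\[
N_\alpha=\frac{n\vee m}{\log\left(1+\frac{n\vee m}{n\wedge m}\right)},\qquad
N_\beta=\frac{nm}{\log(nm)},\qquad
N_\phi=\frac{nm}{\log\left(1+\frac n{\log m}\right)}.
\]
\end{theorem}

One kernel serves for both halves of the proof. Choose a function $k_0$ with $\int k_0^2=1$ whose Fourier transform is smooth, even, nonnegative and supported in $[-1/2,1/2]$. Put $K=k_0^2$. Then $K$ is an even Schwartz probability density, and $\widehat K(\omega)=\int e^{\ii\omega t}K(t)\,dt$ is smooth, nonnegative and supported in $[-1,1]$. Also, $K$ extends to an entire function that is bounded on horizontal strips. Plancherel's identity for $k_0$ gives
\begin{equation}\label{eq:strip}
\int_\R|K(t+\ii y)|\,dt\le e^{|y|}.
\end{equation}

\subsection{Upper Bounds for the Three Coefficients}

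To estimate a maximum of many distances, we need to control high moments of the error in each one. Put
\[
\Psi(d,r)=\frac d{\log(1+d/r)}.
\]
Note that $\Psi(d,r)\ge r$ and $\Psi(d,2r)\le2\Psi(d,r)$.

\begin{lemma}\label{lem:L1}
Let $r\ge1$, and let $U_i\sim\Poi(p_i)$ and $V_i\sim\Poi(q_i)$, $i\in[d]$, be independent. There is a randomized function $\hat D$ of these counts, depending only on $d$ and $r$, such that
\[
\big\|\hat D-\|p-q\|_1\big\|_{L^r}\le C\left(\sqrt{s\Psi(d,r)}+\Psi(d,r)\right),\qquad s=\sum_i(p_i+q_i).
\]
\end{lemma}

{\bf Proof:} Given $U\sim\Poi(p)$, draw a chi-square variable with $1+2U$ degrees of freedom. Its unconditional Laplace transform is
\[
(1+2t)^{-1/2}\exp\left(-\frac{2pt}{1+2t}\right),
\]
which is that of $(\sqrt{2p}+Z)^2$ with $Z$ standard normal. We may therefore assume that we observe the absolute values of the coordinates of $v_i+Z_i$, where $v_i=(\sqrt{2p_i},\sqrt{2q_i})$ and the $Z_i$ are independent standard normal vectors in $\R^2$.

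Let $f(a,b)=|a^2-b^2|/2$. Then $f(v_i)=|p_i-q_i|$, $|\nabla f(v)|=|v|$ almost everywhere, and
\[
|f(v+u)-f(v)|\le|v||u|+|u|^2/2.
\]
For $0<h\le1$, define an even Schwartz function $L$ by $\widehat L(\omega)=\widehat K(h\omega)e^{\omega^2/2}$, and set
\[
g=f*(L\otimes L),\qquad \hat D=\sum_ig(v_i+Z_i).
\]
Since $g$ is even in each coordinate, $\hat D$ is observable.

The convolution of $L$ with the standard normal density is $K(\cdot/h)/h$. Hence $\E g(v+Z_i)=\E f(v+h\xi)$, where $\xi$ has density $K\otimes K$. As $\sum_i|v_i|^2=2s$, the bias satisfies
\begin{equation}\label{eq:bias}
\big|\E\hat D-\|p-q\|_1\big|\le C(h\sqrt{sd}+h^2d).
\end{equation}

Next, Fourier inversion gives
\[
\int(1+|t|)|L(t)|\,dt\le C\sup_t(1+t^4)|L(t)|
\le C\int\big(|\widehat L|+|\widehat L^{(4)}|\big)
\le Ch^{-5}e^{1/(2h^2)}\le Ce^{1/h^2}.
\]
Therefore $|\nabla g(v)|\le Ce^{2/h^2}(1+|v|)$. As a function of $Z=(Z_1,\dots,Z_d)$, the statistic $\hat D$ thus has gradient of length at most $Ce^{2/h^2}(\sqrt d+\sqrt s+|Z|)$. The Maurey--Pisier inequality \cite[Theorem 2.2]{Pisier} implies that, for a smooth function $\Phi$ of a standard normal vector and $r\ge1$,
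\[
\|\Phi(Z)-\E\Phi(Z)\|_{L^r}\le C\sqrt r\,\big\||\nabla\Phi(Z)|\big\|_{L^r}.
\]
Since $\||Z|\|_{L^r}\le C\sqrt{d+r}$, we get
\begin{equation}\label{eq:fluct}
\|\hat D-\E\hat D\|_{L^r}\le Ce^{2/h^2}\left(\sqrt{rs}+\sqrt{r(d+r)}\right).
\end{equation}

Put $x=1+d/r$ and choose $h^{-2}=1+\frac18\log x$. Then $h^2d\le8\Psi(d,r)$, which bounds (\ref{eq:bias}). The right side of (\ref{eq:fluct}) becomes $C(\sqrt{srx^{1/2}}+rx^{3/4})$. Finally,
\[
rx^{1/2}\le rx^{3/4}\le Cr(x-1)/\log x=C\Psi(d,r),
\]
and the lemma follows. \halmos

{\bf Proof of the upper bounds in Theorem \ref{thm:minimax}:} All estimates will be projected onto $[0,1]$, so we may assume $l\ge N_\kappa$. Let $\tau=l/6$, and draw independent $l_1,l_2\sim\Poi(\tau)$. Tabulate the first $l_1$ samples. Split the next $2l_2$ samples into couples, and tabulate the $x$-value of the first member against the $y$-value of the second. With an unlimited supply of samples, this gives independent counts
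\[
U_{ij}\sim\Poi(\tau\theta_{ij}),\qquad V_{ij}\sim\Poi(\tau\mu_i\nu_j).
\]
If $l_1+2l_2>l$, output zero. By Chebyshev's inequality this adds at most $4/l\le4\sqrt{N_\kappa/l}$ to the risk.

For $\beta$, apply Lemma \ref{lem:L1} to all the cells, with $d=nm$ and $r=1$, and divide by $2\tau$.

For $\alpha$, assume $n\ge m$ by symmetry. For each $T\subseteq[m]$, apply the lemma with $d=n$ and $r=m$ to the counts $\sum_{j\in T}U_{ij}$ and $\sum_{j\in T}V_{ij}$. This gives an estimate $\hat D_T$ of $D_T=\tau\sum_i|\sum_{j\in T}\gamma_{ij}|$, and
\[
\E\max_T|\hat D_T-D_T|\le(2^m)^{1/r}\max_T\|\hat D_T-D_T\|_{L^r}\le C(\sqrt{lN_\alpha}+N_\alpha).
\]
By (\ref{eq:alpha}), the estimate $\max_T\hat D_T/(2\tau)$ has the required risk.

For $\phi$, apply the lemma to column $j$ with $d=n$ and $r=2\log m$. This gives an estimate $\hat D_j$ of $D_j=\tau\sum_i|\gamma_{ij}|$. Put $t_j=\tau\nu_j$, $\hat t_j=\sum_iU_{ij}$ and $\phi_j=D_j/(2t_j)\in[0,1]$. Let $\tilde\phi_j$ be the projection of $\hat D_j/(2\hat t_j)$ onto $[0,1]$, or zero if $\hat t_j=0$. Then
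\[
|\tilde\phi_j-\phi_j|\le\big(|\hat D_j-D_j|+2|\hat t_j-t_j|\big)/t_j.
\]
Indeed, the right side exceeds one if $\hat t_j<t_j/2$, and otherwise the bound follows by subtracting the two ratios. Bernstein's inequality gives $\|\hat t_j-t_j\|_{L^r}\le C(\sqrt{rt_j}+r)$. Since $t_j\ge\tau/(2m)$ and $r\le\Psi(n,r)\le2N_\phi/m$, it follows that $\|\tilde\phi_j-\phi_j\|_{L^r}\le C\sqrt{N_\phi/l}$. Taking the maximum over $j$ costs a factor $m^{1/r}=\sqrt e$. \halmos

\subsection{Tools for the Lower Bounds}

Put $\sigma(t)=-K(t)\cos2t$. Its Fourier transform, $-\frac12(\widehat K(\omega-2)+\widehat K(\omega+2))$, is nonpositive and vanishes on $[-1,1]$. So for $|b|\le1$,
\[
K_b=K+b\sigma
\]
is an even probability density bounded by $2K$. Define
\[
F(y)=\int|t+y|K(t)\,dt,\qquad H(y)=\int|t+y|\sigma(t)\,dt.
\]
Since $F''=2K$, the function $F$ is convex and has a bounded third derivative. Jensen's inequality gives $F(y)\ge|y|$. The function $H$ is even and continuous, and it tends to zero at infinity because $\int\sigma=\int t\sigma(t)\,dt=0$. The identity $|t|=\pi^{-1}\int_\R(1-\cos\omega t)\omega^{-2}d\omega$ gives
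\[
H(0)=-\frac1\pi\int\widehat\sigma(\omega)\omega^{-2}\,d\omega>0.
\]
In particular, $H$ is bounded and not constant. Thus absolute values distinguish the densities $K_b$. The next lemma shows that Poisson counts barely do.

\begin{lemma}\label{lem:mix}
Let $a_1,\dots,a_p,h_1,\dots,h_p$ be real, with $h^2=\sum_sh_s^2>0$. Draw $\xi$ from $K_b$, and then draw independent counts $\Poi((a_s+h_s\xi)^2)$, $s\in[p]$. Their joint law has the form $Q_b=(1+bu)Q_0$, where $u$ does not depend on $b$, $\int u\,dQ_0=0$, and
\[
\eta:=\int u^2dQ_0\le\int|u|\,dQ_0\le e^{-1/(8h^2)}.
\]
If $\xi$ is replaced by $\xi1_{\{|\xi|\le M\}}$, the same holds with $CM^{-8}$ added to the last bound.
\end{lemma}

{\bf Proof:} Let $P_t(\mathbf k)$ be the probability of the count vector $\mathbf k$ given $\xi=t$. Define $u$ by $u(\mathbf k)Q_0(\mathbf k)=\int\sigma(t)P_t(\mathbf k)\,dt$. Then $u$ has mean zero, and $|u|\le1$ because $|\sigma|\le K$.

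Each $P_t(\mathbf k)$ is entire in $t$, with Gaussian decay on horizontal strips. For complex $z$ we have $\sum_k|e^{-z^2}z^{2k}/k!|=e^{2(\mathrm{Im}\,z)^2}$, so $\sum_{\mathbf k}|P_{t+\ii y}(\mathbf k)|=e^{2h^2y^2}$. Moving the contour to height $y>0$ and using (\ref{eq:strip}), we obtain
\[
\int|u|\,dQ_0\le\sum_{\mathbf k}\left|\int K(t)e^{2\ii t}P_t(\mathbf k)\,dt\right|\le e^{y-2y+2h^2y^2}.
\]
Take $y=1/(4h^2)$. Truncation changes $\int|u|\,dQ_0$ by at most $2\int_{|t|>M}K\le CM^{-8}$. \halmos

For the rest of this section, $\tau=20l$. A {\bf model} is a random nonnegative matrix $W$ whose entries sum to at least one. Its {\bf table} $\theta$ is $W$ divided by this sum. Its {\bf counts} are, given $W$, independent $\Poi(\tau W_{ij})$ variables.

\begin{lemma}\label{lem:test}
Suppose the laws of the counts in two models are within $1/4$ in total variation. Suppose that, with probability at least $7/8$ in each case, the first table is admissible with $\kappa\le v$, and the second is admissible with $\kappa\ge v+2\Delta$. Then $R_\kappa\ge3\Delta/16$.
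\end{lemma}

{\bf Proof:} Listing the counted points in random order gives a Poisson number of independent samples from $\theta$. There are fewer than $l$ of them with probability at most $20l/(19l)^2<1/16$. Apply an estimator with worst-case risk $R$ to the first $l$, and compare the result with $v+\Delta$. Each error probability of this test is at most $1/8+1/16+R/\Delta$, while their sum is at least $3/4$. \halmos

Our models have the form $W=\mu^0\times\nu^0+A+B$. Here $\mu^0,\nu^0$ are probability vectors, $A$ has zero row sums and a vector $a$ of column sums, and $B$ is nonnegative with total mass $\delta$. Since $\|\theta-W\|_1=\delta$, we have $\|\theta-\mu^0\times\nu^0-A\|_1\le2\delta$. Taking marginals gives
\begin{equation}\label{eq:pert}
\|\mu-\mu^0\|_1\le2\delta,\qquad\|\nu-\nu^0\|_1\le2\delta+\|a\|_1,\qquad
\|\Gamma-A\|_1\le6\delta+\|a\|_1.
\end{equation}

Below, $C_0$ and $C_1$ are sufficiently large absolute constants. The constants in the error terms do not depend on them, although the final constant $c$ does. Since $R_\kappa$ is nonincreasing in $l$, it suffices to prove $R_\kappa\ge c\sqrt{N_\kappa/l}$ for $l\ge C_1N_\kappa$. Padding with zeros shows that all three risks are nondecreasing in $n$, and that $R_\alpha$ and $R_\beta$ are nondecreasing in $m$.

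\subsection{Lower Bounds for the Beta- and Phi-Mixing Coefficients}

Let $n'=\lfloor n/2\rfloor$ and $m'=\lfloor m/2\rfloor$, and divide the table into $n'\times m'$ blocks of size $2\times2$. Entries in a leftover row or column always equal $1/(nm)$. We shall use the inequality
\begin{equation}\label{eq:bern}
m^t-1\le t(m-1)\le2tm'\qquad(0\le t\le1).
\end{equation}

{\bf Proof for tables with few rows:} Take $n=2$. The first model is the uniform table. In the second, one block is chosen uniformly at random; its diagonal entries are multiplied by $1+\e$ and its other entries by $1-\e$. Then $\phi=\e/2$, and $\beta=\e/2$ if $m=2$. Choose $\e^2=\min\{1,m\log m/(16\tau)\}$. Under the first model, the likelihood ratios for different blocks are independent, with mean one and second moment $e^{2\tau\e^2/m}\le m^{1/8}$. Hence $\chi^2\le(m^{1/8}-1)/m'\le1/4$. Lemma \ref{lem:test} and padding give, for all $n$ and $m$,
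\[
R_\phi\ge c\min\{1,\sqrt{m\log m/l}\},\qquad R_\beta\ge c/\sqrt l.
\]
This settles $\beta$ when $nm<C_0$, and $\phi$ when $n/\log m<C_0$.

In the remaining cases, block $(i,j)$ of $W$ is
\begin{equation}\label{eq:block}
\frac1{nm}\begin{pmatrix}(1+\e\xi_{ij})^2&(1-\e\xi_{ij})^2\\(1-\e\xi_{ij})^2&(1+\e\xi_{ij})^2\end{pmatrix},
\qquad\e^2=\frac{nm}{64\tau\log x},
\end{equation}
where $x=nm$ for $\beta$ and $x=n/\log m$ for $\phi$. Thus $x\ge C_0$, and $\e\asymp\sqrt{N_\kappa/l}$ is small when $C_1$ is large. Lemma \ref{lem:mix} applies to each block with $h^2=4\tau\e^2/(nm)$, so that $e^{-1/(8h^2)}=x^{-2}$. In (\ref{eq:pert}), $\mu^0$ and $\nu^0$ are uniform, $A$ has entries $\pm2\e\xi_{ij}/(nm)$ in block $(i,j)$, $a=0$, and $\delta=4\e^2\sum\xi_{ij}^2/(nm)$.

{\bf Proof of the lower bound for $\beta$:} In model $b\in\{0,1\}$, let the $\xi_{ij}$ be independent with density $K_b$. By (\ref{eq:betaphi}), (\ref{eq:pert}) and a variance bound,
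\[
\E\left|\beta-\frac{4n'm'}{nm}\,\e\,(F(0)+bH(0))\right|\le C\e(\e+x^{-1/2}).
\]
The two centers differ by at least $4\e H(0)/9$. The laws of the counts are within $n'm'x^{-2}\le1/4$ of each other. For large $C_0$ and $C_1$, Markov's inequality and Lemma \ref{lem:test} give $R_\beta\ge c\e$. \halmos

{\bf Proof of the lower bound for $\phi$:} In the first model put $b_j=0$ for all $j\in[m']$. In the second, change one uniformly chosen $b_j$ to $1$. Draw the $\xi_{ij}$ independently from $K_{b_j}$, and truncate them as in Lemma \ref{lem:mix} with $M=x^{1/4}$. Then $\eta\le Cx^{-2}$, so $n'\eta\le(C/x)\log m$.

The likelihood ratio of the counts is $(1/m')\sum_j\prod_i(1+u_{ij})$, where $u_{ij}$ is $u$ evaluated on the counts of block $(i,j)$. By (\ref{eq:bern}), for large $C_0$,
\[
\chi^2=\frac{(1+\eta)^{n'}-1}{m'}\le\frac{m^{C/x}-1}{m'}\le\frac14.
\]

By Hoeffding's inequality and a union bound, with probability at least $7/8$ we have, for every $j$,
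\[
\Big|\frac1{n'}\sum_i|\xi_{ij}|-F(0)-b_jH(0)\Big|\le\frac CM+\frac{CM}{\sqrt x}\le Cx^{-1/4},
\qquad
\frac1{n'}\sum_i\xi_{ij}^2\le C+\frac{CM^2}{\sqrt x}\le C.
\]
On this event $\delta\le C\e^2\le1$. Every column of $W$ has mass at least $1/m$, so $\theta$ is admissible. Each normalized column of $W$ is within $C\e^2$, in $\|\cdot\|_1$, of $\mu^0$ plus $m$ times the corresponding column of $A$. Also $\|\mu-\mu^0\|_1\le C\e^2$. Therefore (\ref{eq:betaphi}) gives
\[
\Big|\phi-\frac{2n'}n\,\e\,\big(F(0)+H(0)\max_jb_j\big)\Big|\le C\e(\e+x^{-1/4}).
\]
Lemma \ref{lem:test} now yields $R_\phi\ge c\e$. \halmos

\subsection{The Lower Bound for the Alpha-Mixing Coefficient}

To obtain $\log(1+n/m)$ in place of $\log n$, we must hide the maximizing vector $z$ in (\ref{eq:alpha}) among exponentially many candidates. Each row will carry a faint signal in two special columns, and the sign of that signal will depend on the rest of the row through the hidden vector.

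{\bf Proof of the lower bound for $\alpha$:} Assume $n\ge m$, and put
\[
k=\min\{\lfloor m/2\rfloor-1,\lfloor n/C_0\rfloor\}.
\]
If $k=0$, then $m$ is bounded. Since $\beta=2\alpha$ for tables with two columns, the claim then follows from the bound for $R_\beta(n,2,l)$.

So let $k\ge1$ and $x=n/k$. Then $\max\{C_0,n/m\}\le x\le\max\{2C_0,5n/m\}$. Define
\[
w=\lceil2\tau(\log x)/n\rceil,\qquad\e=\frac1{2\sqrt w}.
\]
For $l\ge C_1N_\alpha$ we have $w\ge C_1$ and $\e\asymp\sqrt{N_\alpha/l}$.

\emph{Step 1: The form of the models.} We use $2k+2\le m$ columns: two special columns labeled $+$ and $-$, and $2k$ ordinary columns indexed by $\mathcal J=[k]\times\{\pm1\}$. Let $J_{it}$, for $i\in[n]$ and $t\in[w]$, be independent and uniform on $\mathcal J$. Put
\[
W_{i,\pm}=\frac{(1\pm\e\xi_i)^2}{4n},\qquad
W_{ij}=\frac{\#\{t:J_{it}=j\}}{2nw}\quad(j\in\mathcal J).
\]
Let $\zeta$ be uniform on $\{\pm1\}^k$ and independent of $J$. In both models the $\xi_i$ are independent given $(J,\zeta)$, with densities $K_{b_i}$ specified below.

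Apply (\ref{eq:pert}) with $\mu^0$ uniform, $\nu^0_\pm=1/4$ and $\nu^0_j=1/(4k)$. Then
\[
A_{i,\pm}=\pm\frac{\e\xi_i}{2n},\qquad A_{ij}=W_{ij}-\frac1{4kn},\qquad\delta=\frac{\e^2}{2n}\sum_i\xi_i^2.
\]
The $\xi_i$ are conditionally centered, so $\E|a_\pm|\le C\e/\sqrt n$. The binomial variance gives $\E|a_j|\le\e/\sqrt{2kn}$ for $j\in\mathcal J$. Hence $\E\|a\|_1\le C\e x^{-1/2}$.

For $z\in\{\pm1\}^{\mathcal J}$ with average $\bar z$, and $s\in\{-1,0,1\}$, define
\[
G_i(z)=\frac1{\sqrt w}\sum_{t=1}^w(z_{J_{it}}-\bar z),\qquad
\Lambda(s,z)=\frac1n\sum_i|s\xi_i+G_i(z)|.
\]
The product of row $i$ of $A$ with the sign vector $(z_+,z_-,z)$ is $(\e/n)(s\xi_i+G_i(z))$, where $s=(z_+-z_-)/2$. So (\ref{eq:alpha}) and (\ref{eq:pert}) give, in both models,
\begin{equation}\label{eq:reduce}
\E\Big|\frac{4\alpha}\e-\max_{s,z}\Lambda(s,z)\Big|\le C(\e+x^{-1/2}).
\end{equation}

\emph{Step 2: The first model.} Take all $b_i=0$. Let $Z$ be standard normal and $v=\E F(Z)$. Since $K$ is even and $F(y)\ge|y|$,
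\[
\E\Lambda(s,z)\le\E F(G_1(z))\le\E F\big(\sqrt{1-\bar z^2}\,Z\big)+C/\sqrt w\le v+C\e.
\]
For the middle inequality, replace the $w$ summands of $G_1(z)$ one at a time by Gaussian variables with the same mean and variance. Each replacement costs at most $C\|F'''\|_\infty w^{-3/2}$. The last inequality uses the convexity of $F$.

For fixed $(s,z)$, the variables $|s\xi_i+G_i(z)|-|s\xi_i|$ are independent and are bounded in absolute value by $|G_i(z)|$. By Hoeffding's inequality they are sub-Gaussian with an absolute constant. There are $3\cdot4^k$ pairs $(s,z)$, and $n^{-1}\sum|\xi_i|$ has variance at most $C/n$. The maximal inequality for sub-Gaussian variables therefore gives
\[
\E\max_{s,z}|\Lambda(s,z)-\E\Lambda(s,z)|\le C\sqrt{k/n}.
\]
Together with (\ref{eq:reduce}), this shows that
\begin{equation}\label{eq:null}
\E\,(4\alpha/\e-v)_+\le C(\e+x^{-1/2}).
\end{equation}

\emph{Step 3: The second model.} Define $z^\zeta$ by $z^\zeta_{(j,\pm1)}=\pm\zeta_j$. Its average is zero. So, given $\zeta$, each $G_i(z^\zeta)$ has the law of $G$, a sum of $w$ independent uniform signs divided by $\sqrt w$. Put
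\[
\psi(y)=\frac{H(y)-\E H(G)}{2\|H\|_\infty},\qquad b_i=\psi(G_i(z^\zeta)).
\]
Then $\psi$ is even, $|\psi|\le1$ and $\E\psi(G)=0$. Given $\zeta$, the variable $\Lambda(1,z^\zeta)$ has variance at most $C/n$ and mean
\[
\E F(G)+\E[\psi(G)H(G)]=\E F(G)+\frac{\mathrm{Var}\,H(G)}{2\|H\|_\infty}.
\]
As in Step 2, $|\E F(G)-v|\le C\e$. The function $H$ is bounded, continuous and not constant, so $\mathrm{Var}\,H(G)\to\mathrm{Var}\,H(Z)>0$ as $w\to\infty$. By (\ref{eq:reduce}), there is an absolute constant $\lambda>0$ such that, for large $C_1$,
\begin{equation}\label{eq:alt}
\E\,(v+\lambda-4\alpha/\e)_+\le C(\e+x^{-1/2}).
\end{equation}

\emph{Step 4: The distance between the models.} Reveal $J$ along with the counts; this can only increase the distance. Given $J$, the counts in the ordinary columns have the same law in both models and are independent of the other counts. Lemma \ref{lem:mix} applies to the two special counts of each row, with $h^2=\tau\e^2/(2n)=\tau/(8nw)$. Thus $\eta\le e^{-nw/\tau}\le x^{-2}$. Let $u_i$ denote $u$ evaluated on the special counts of row $i$. The likelihood ratio is
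\[
\E_\zeta\prod_i\big(1+\psi(G_i(z^\zeta))u_i\big).
\]
In the first model the $u_i$ are centered, independent, and independent of $J$. Hence, with $\zeta'$ an independent copy of $\zeta$,
\[
1+\chi^2=\E_{\zeta,\zeta'}\Big(1+\eta\,\E_J\big[\psi(G_1(z^\zeta))\psi(G_1(z^{\zeta'}))\big]\Big)^n.
\]

Given $\zeta,\zeta'$, the pairs $(z^\zeta_{J_{1t}},z^{\zeta'}_{J_{1t}})$, $t\in[w]$, are independent pairs of uniform signs with correlation $\rho=k^{-1}\sum_j\zeta_j\zeta'_j$. On $\{\pm1\}^w$, expand
\[
\psi\Big(w^{-1/2}\sum_ty_t\Big)=\sum_{S\subseteq[w]}c_S\prod_{t\in S}y_t.
\]
Then $\sum c_S^2\le1$. Because $\psi$ is even and centered, $c_S=0$ unless $|S|$ is even and positive. The inner expectation therefore equals $\sum_Sc_S^2\rho^{|S|}\in[0,\rho^2]$. Since $n\eta\le k/x$, (\ref{eq:signs}) gives
\[
1+\chi^2\le\E e^{k\rho^2/x}\le(1-2/x)^{-1/2}\le5/4
\]
once $C_0\ge6$. So the laws of the counts are within $1/4$.

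For large $C_0$ and $C_1$, (\ref{eq:null}) and Markov's inequality give $4\alpha/\e\le v+\lambda/4$ in the first model, with probability at least $7/8$. Likewise (\ref{eq:alt}) gives $4\alpha/\e\ge v+3\lambda/4$ in the second. Lemma \ref{lem:test} yields $R_\alpha\ge c\e$. This completes the proof of Theorem \ref{thm:minimax}. \halmos

\section{Inconsistency of Percentile Binning with Too Many Bins}

We now turn to real-valued variables. From here on, $n=n_l$ and $m=m_l$ are the numbers of bins, and
\[
M_\alpha=n+m,\qquad M_\beta=nm,\qquad M_\phi=m(n+\log m).
\]
A simple count already shows that the condition $k_l/l\to0$ of \cite{AV} is not sufficient. At most $l$ cells are occupied, and each has mass at most $4/(nm)$ under the product of the empirical marginals. Therefore
\[
\hat\phi_l\ge\hat\beta_l\ge1-\frac{4l}{nm}.
\]
With $n=m=\lceil l^{2/3}\rceil$, both estimates tend to one, even for independent uniform variables. The next theorem gives the exact obstruction.

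\begin{theorem}\label{thm:nec}
Suppose $X$ and $Y$ are independent and $n_l,m_l\to\infty$. If $M_\kappa/l$ does not tend to zero, then $\hat\kappa_l$ does not converge in probability to $\kappa=0$.
\end{theorem}

{\bf Proof:} Since $\hat\kappa_l$ is bounded, it suffices to show that $\limsup_l\E\hat\kappa_l>0$. Given the $y$-ranks, the $x$-ranks form a uniform random permutation. Fix a set $S$ of rows with mass at most $\delta\le1/4$, and reveal the $x$-ranks of at most $l/2$ samples, column by column. Each falls outside $S$ with conditional probability at least $1-2\delta\ge e^{-4\delta}$. So each column revealed in this way has no sample in $S$ with conditional probability at least
\begin{equation}\label{eq:miss}
e^{-8\delta l/m}.
\end{equation}
For fixed $\delta$, let $S_\delta$ consist of the first $\lfloor\delta n/2\rfloor$ rows. For large $l$, its mass lies in $[\delta/8,\delta]$.

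For $\alpha$, assume by symmetry that $l/m$ is bounded along a subsequence. Take $S=S_{1/4}$, and let $T$ consist of the columns with no sample in $S$. This pair of sets shows that $\E\hat\alpha_l\ge e^{-2l/m}/32$.

For $\beta$, apply (\ref{eq:miss}) to a single row, with $\delta=2/n$. Since $\hat\beta_l$ is at least the product mass of the empty cells, $\E\hat\beta_l\ge e^{-16l/(nm)}$.

For $\phi$, the inequality $\hat\phi_l\ge\hat\beta_l$ covers the case $nm/l\not\to0$. Otherwise, $l\le Am\log m$ along a subsequence, for some $A\ge1$. Take $\delta=1/(16A)$, so that (\ref{eq:miss}) is at least $m^{-1/2}$. The first $\lfloor m/4\rfloor$ columns contain at most $l/2$ samples. One of them has no sample in $S_\delta$ with probability at least $1-(1-m^{-1/2})^{\lfloor m/4\rfloor}$, which tends to one. On that event $\hat\phi_l\ge\delta/8$. \halmos

\section{Consistency of Percentile Binning for Arbitrary Distributions}

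This section shows that the obstruction in Theorem \ref{thm:nec} is the only one.

\begin{theorem}\label{thm:suff}
Let $\theta$ be any probability measure on $\R^2$. Put $q_\alpha=q_\beta=1$ and $q_\phi=m$.
\begin{enumerate}
\item For all $l,n,m$ and $t>0$, with probability at least $1-2e^{-t}$,
\[
\hat\kappa_l\le\kappa+C\sqrt{(M_\kappa+q_\kappa t)/l}.
\]
\item If $n_l,m_l\to\infty$, then $\liminf_l\hat\kappa_l\ge\kappa$ almost surely.
\end{enumerate}
Consequently, when $n_l,m_l\to\infty$, the estimate $\hat\kappa_l$ converges almost surely to $\kappa$ for every $\theta$ if and only if $M_\kappa/l\to0$.
\end{theorem}

For $0<s\le1$, let $\mathcal H_s$ be the class of laws with continuous marginals whose copula has a density $f$ satisfying
\[
|f(x,y)-f(x',y')|\le|x-x'|^s+|y-y'|^s.
\]

\begin{theorem}\label{thm:holder}
For $l\ge2$,
\[
\inf_{\tilde\alpha}\sup_{\theta\in\mathcal H_s}\E|\tilde\alpha-\alpha|\asymp l^{-s/(2s+1)}.
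\]
The percentile estimate with $n=m=\lceil l^{1/(2s+1)}\rceil$ attains this rate.
\end{theorem}

Two preliminaries are needed. The first is that we may assume both marginals are uniform on $[0,1]$. Let $\Phi_X$ be the distribution function of $X$, let $U$ be its tie-breaking label, and put
\[
X'=\Phi_X(X-)+U\big(\Phi_X(X)-\Phi_X(X-)\big).
\]
Then $X'$ is uniform and $X$ is almost surely a function of $X'$ \cite{Ru}. Define $Y'$ in the same way. Almost surely the ranks are unchanged, and the coefficients of $(X',Y')$ are at least those of $(X,Y)$. For the converse, note that the same product of Markov kernels maps $\theta$ and $\mu\times\nu$ to their primed versions. So $\beta$ cannot increase. Neither can $\alpha$ or $\phi$, because integration over level sets gives
\[
|\mathrm{Cov}(g(X),h(Y))|\le\min\{\alpha,\phi\,\E h(Y)\}
\]
for all measurable $g,h$ with values in $[0,1]$.

The second preliminary is the Vapnik--Chervonenkis (VC) inequality. Suppose $Z_1,\dots,Z_N$ are independent and a class $\mathcal C$ has VC dimension at most $d$, where $d\ge1$. Then, with probability at least $1-e^{-t}$,
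\begin{equation}\label{eq:vc}
\sup_{B\in\mathcal C}\Big|\frac1N\sum_i\big(1_B(Z_i)-\Pr\{Z_i\in B\}\big)\Big|\le C\sqrt{(d+t)/N}.
\end{equation}
This is \cite[Theorem 8.3.23]{Ver} combined with the bounded differences inequality. The proof, by symmetrization and chaining, does not require identical distributions.

{\bf Proof of Theorem \ref{thm:suff}:} Let $\mathcal S_n$ consist of all unions of cells of partitions of $[0,1]$ into $n$ intervals. Such partitions split $d$ given points in at most $\binom{d+n}n\le2^{d/4}C^n$ ways. (Use $\binom{d+n}n\le(1+a)^{d+n}a^{-n}$ with $1+a=2^{1/4}$.) Now consider three classes: $\mathcal S_n$; the products $S\times T$ with $S\in\mathcal S_n$ and $T\in\mathcal S_m$; and all unions of cells of $n\times m$ grids. From $d$ points they pick out at most
\[
2^{d/4}C^n,\qquad2^{d/2}C^{n+m},\qquad2^{d/2}C^{n+m}2^{nm}
\]
subsets. Their VC dimensions are therefore at most $Cn$, $C(n+m)$ and $Cnm$.

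Cut $[0,1]$ at the largest sample of each bin except the last. This gives intervals $I_i$ for $X$ and $J_j$ for $Y$. Let $\theta^*$ be the random table with entries $\theta(I_i\times J_j)$, so that $\kappa(\theta^*)\le\kappa$. Apply (\ref{eq:vc}) to the second class for $\alpha$, and to the third for $\beta$. Both classes also control the marginals. Hence, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:two}
|\hat\kappa_l-\kappa(\theta^*)|\le C\sqrt{(M_\kappa+t)/l},\qquad\kappa\in\{\alpha,\beta\}.
\end{equation}
This proves the first statement for $\alpha$ and $\beta$.

For $\phi$, let $P_y$ be the conditional law of $X$ given $Y=y$. For each $S$ we have $|\int_T(P_y(S)-\mu(S))\,d\nu(y)|\le\phi\,\nu(T)$ for all $T$. So $|P_y(S)-\mu(S)|\le\phi$ for almost every $y$. Letting $S$ range over a countable generating algebra shows that $\TV(P_y,\mu)\le\phi$ for almost every $y$.

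Condition on $y_1,\dots,y_l$. The index sets $B_1,\dots,B_m$ of the columns are then fixed, each of size at least $l/(2m)$, and the $x_i$ are independent with laws $P_{y_i}$. Apply (\ref{eq:vc}) in each column, with $t+\log m$ in place of $t$. With probability at least $1-e^{-t}$,
\[
\max_j\sup_{S\in\mathcal S_n}\Big|\frac1{|B_j|}\sum_{i\in B_j}1_S(x_i)-\mu(S)\Big|
\le\phi+C\sqrt{\frac{m(n+\log m+t)}l}.
\]
One more, unconditional, application of (\ref{eq:vc}) replaces $\mu(S)$ by its empirical value, at a cost of $C\sqrt{(n+t)/l}$. By (\ref{eq:betaphi}), the first statement follows for $\phi$.

For the second statement, let $\kappa^{(p)}$ be the coefficient of $\theta$ on the dyadic $2^p\times2^p$ grid. Borel sets can be approximated by finite dyadic unions in each of the measures $\mu$, $\nu$ and $\theta+\mu\times\nu$. Hence $\kappa^{(p)}\uparrow\kappa$. For $\phi$ this uses only the approximation of one fixed pair $S,T$ with $\nu(T)>0$ at a time.

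Fix $p$, and merge the percentile bins by assigning each to the dyadic interval that contains its smallest sample. Merging cannot increase the coefficient. On each axis at most $2^p$ bins straddle a dyadic endpoint. So all but a fraction $2^p(2/n+2/m)$ of the samples are assigned to their own dyadic cell. By the strong law of large numbers, the merged table converges almost surely to the dyadic table of $\theta$. That table has positive marginals, so the coefficients are continuous there. Thus $\liminf_l\hat\kappa_l\ge\kappa^{(p)}$ almost surely, for every $p$.

Finally, suppose $M_\kappa/l\to0$, and take $t=2\log l$ in the first statement. Then $q_\kappa t/l\to0$; for $\phi$ this follows from $m\log l\le\max\{\sqrt l\log l,\,2m\log m\}$. The Borel--Cantelli lemma gives $\limsup_l\hat\kappa_l\le\kappa$ almost surely. The converse is Theorem \ref{thm:nec}. \halmos

{\bf Proof of Theorem \ref{thm:holder}:} Let $n=m=k=\lceil l^{1/(2s+1)}\rceil$, and let $\bar f$ be obtained by averaging $f$ over each cell $I_i\times J_j$. The density $\bar f$ has uniform marginals. Its $\alpha$-coefficient is $\alpha(\theta^*)$, because a bilinear form on a product of cubes attains its extremes at vertices. Hence
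\[
|\alpha-\alpha(\theta^*)|\le\iint|f-\bar f|\le\sum_i|I_i|^{1+s}+\sum_j|J_j|^{1+s}.
\]
Each interval length is a sum of at most $3l/k$ uniform spacings, and each spacing has second moment at most $2/l^2$. So each length has second moment at most $C/k^2$, and the right side has expectation at most $Ck^{-s}$. Together with (\ref{eq:two}), this gives
\[
\E|\hat\alpha_l-\alpha|\le C(k^{-s}+\sqrt{k/l})\le Cl^{-s/(2s+1)}.
\]

For the lower bound, let $\delta=k^{-s}/(2\pi)$. For $\zeta\in\{\pm1\}^k$, let $g_\zeta(x)=\zeta_j\sin(2\pi kx)$ on $[(j-1)/k,j/k]$. The density $1+\delta g_\zeta(x)g_{\zeta'}(y)$ defines a law in $\mathcal H_s$ with $\alpha=\delta/\pi^2$, whereas the uniform density has $\alpha=0$. Choose $\zeta,\zeta'$ independently and uniformly, and compare the resulting law of the $l$ samples with the uniform law. With $\rho,\rho'$ independent averages of $k$ uniform signs, (\ref{eq:signs}) gives
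\[
1+\chi^2=\E\Big(1+\frac{\delta^2\rho\rho'}4\Big)^l
\le\E\exp\Big(\frac{l^2\delta^4\rho^2}{32k}\Big)
\le\Big(1-\frac{l^2\delta^4}{16k^2}\Big)^{-1/2}\le\frac54,
\]
because $l\delta^2\le k$. The error probabilities of any test between the two laws thus sum to at least $3/4$. Comparing an estimator with $\delta/(2\pi^2)$ shows that its worst-case risk is at least $c\delta\ge cl^{-s/(2s+1)}$. \halmos

\section{Concluding Remarks}

We have determined the minimax error of estimating the three mixing coefficients on finite alphabets, and the exact range in which percentile binning is consistent for all real-valued pairs. The statistical and computational orderings of the coefficients turn out to be opposite. The coefficient $\alpha$ is NP-hard to compute, while $\beta$ and $\phi$ have closed forms \cite{AV}. Yet on a $k\times k$ table, a small fixed accuracy takes order $k$ samples for $\alpha$, and order $k^2/\log k$ for the other two.

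Some questions remain open. Our optimal estimator of $\alpha$ examines $2^{n\wedge m}$ subsets, and we do not know how many samples a polynomial-time estimator needs for a fixed accuracy. We have not determined the sharp constants in Theorem \ref{thm:minimax}. Finally, our proofs use independent samples, and it would be useful to find the corresponding rates for a single path of a stationary process, as in \cite{KL,Yao}.

\begin{thebibliography}{99}

\bibitem{Doukhan} P. Doukhan, \emph{Mixing: Properties and Examples}. Springer, 1994.

\bibitem{AV} M. E. Ahsen and M. Vidyasagar, ``Mixing coefficients between discrete and real random variables: Computation and properties,'' arXiv:1208.1720. Statements and numbering refer to the arXiv text.

\bibitem{MSS} D. J. McDonald, C. R. Shalizi and M. Schervish, ``Estimating beta-mixing coefficients via histograms,'' \emph{Electron. J. Statist.}, vol. 9, pp. 2855--2883, 2015.

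\bibitem{KL} A. Khaleghi and G. Lugosi, ``Inferring the mixing properties of an ergodic process,'' arXiv:2106.07054.

\bibitem{Yao} S. Yao, ``Strongly consistent estimation of the extended $\ell_1$-sum of $\phi$-mixing coefficients from a single trajectory,'' arXiv:2609.26232.

\bibitem{LN} G. Lugosi and A. Nobel, ``Consistency of data-driven histogram methods for density estimation and classification,'' \emph{Ann. Statist.}, vol. 24, pp. 687--706, 1996.

\bibitem{GG} A. Gretton and L. Gy\"orfi, ``Consistent nonparametric tests of independence,'' \emph{J. Mach. Learn. Res.}, vol. 11, pp. 1391--1423, 2010.

\bibitem{VV} G. Valiant and P. Valiant, ``The power of linear estimators,'' in \emph{Proc. IEEE FOCS}, 2011.

\bibitem{JHW} J. Jiao, Y. Han and T. Weissman, ``Minimax estimation of the $L_1$ distance,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018; arXiv:1705.00807.

\bibitem{KV} O. Klopp and N. Verzelen, ``Optimal graphon estimation in cut distance,'' arXiv:1703.05101.

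\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny, ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probab. Theory Related Fields}, vol. 113, 1999.

\bibitem{CL} T. T. Cai and M. G. Low, ``Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional,'' \emph{Ann. Statist.}, vol. 39, 2011.

\bibitem{IS} Yu. I. Ingster and I. A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{DKS} I. Diakonikolas, D. M. Kane and A. Stewart, ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' in \emph{Proc. IEEE FOCS}, 2017.

\bibitem{TP} A. Teh and Y. Polyanskiy, ``Comparing Poisson and Gaussian channels (extended),'' arXiv:2306.16735.

\bibitem{Pisier} G. Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Math., vol. 1206. Springer, 1986.

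\bibitem{Ru} L. R\"uschendorf, ``On the distributional transform, Sklar's theorem, and the empirical copula process,'' \emph{J. Statist. Plann. Inference}, vol. 139, 2009.

\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
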